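# Tracking Chernoff Information: The Minimax Failure Probability of Adaptive Testing with Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An examiner asks $T$ adaptively chosen questions and must estimate a continuous ability to within a margin $\epsilon$ from the binary responses. Kim, Ahn and Min (2025) found the optimal decay rate of the failure probability to leading order as $\epsilon\to0$. We show that the minimax rate equals a maximal Chernoff information exactly. This holds for all small margins in their model, and for all margins in strictly log-concave models. When the most informative question is unique and nondegenerate, we determine the minimax failure probability itself up to constant factors, uniformly in $T$ and $\epsilon$. For the logistic model and bounded $\epsilon$, its order is
$$\frac{T^{\frac12\sinh^2(\epsilon/2)}}{1+\epsilon\sqrt T}\,\cosh(\epsilon/2)^{-T}.$$
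It is attained by a Robbins–Monro rule with an enlarged step size and occasional resets, followed by a likelihood-balancing estimate.

## 1 Introduction

An adaptive test chooses each question in the light of earlier answers. Its reliability can be measured by the probability that the reported ability misses the truth by more than a margin $\epsilon$. This probability is hard to control, because the unlikely responses that mislead the estimate also mislead the choice of questions.

Kim, Ahn and Min (2025), henceforth KAM, analyze an algorithm, FIT-Q, that tracks the question of largest Fisher information $I_*$. Their main fixed-budget theorem states that its failure probability decays exponentially in $T$ at a rate of at least $I_*\epsilon^2/2+o(\epsilon^2)$. This is optimal to leading order when first $T\to\infty$ and then $\epsilon\to0$. At any fixed margin, however, it leaves the best failure probability undetermined by a factor exponential in $T$. KAM pose the joint behavior in $(T,\epsilon)$ as an open problem.

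Our contributions are the following.

1. *The exact exponent at a fixed margin.* The minimax decay rate is the largest Chernoff information $C_\epsilon^*$ that one question provides between two abilities $2\epsilon$ apart. At small margins, FIT-Q falls strictly short of it unless its target success probability is $1/2$.

2. *The failure probability up to constants.* Under a single-peak condition, the minimax failure probability has order $T^{\gamma_\epsilon}e^{-TC_\epsilon^*}/(1+\epsilon\sqrt T)$ for an explicit $\gamma_\epsilon\ge0$. The constants are uniform in $T$ and $\epsilon$.

3. *The test length needed for a given confidence.* We find the shortest fixed-length test with failure probability $\delta$, including its $\log\log(1/\delta)$ term. For the logistic model, we show that sequential stopping cannot improve the leading term.

### 1.1 Literature review

**Computerized adaptive testing.** The closest work is KAM, whose model we adopt. Chang and Ying (1996) proposed selecting items by a non-local information measure. Chang and Ying (2009) and Lee and Li (2026) prove asymptotic normality for Fisher information rules, and the latter also obtain optimality in mean squared error. These results concern errors of size $T^{-1/2}$. Bassamboo et al. (2023) study fixed-confidence classification into prescribed grades.

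**Large deviations of location estimators.** For independent samples, Huber (1968) used the estimate that balances the likelihood at two points $2\epsilon$ apart. Sievers (1978) and Kester and Kallenberg (1986) studied the optimal exponent of equivariant estimators, and Gupta et al. (2023) construct finite-sample minimax estimators. Our prediction rule is a variant of Huber's. These works involve no choice of design.

**Controlled sensing and best-arm identification.** For two simple hypotheses, adaptive sampling cannot beat the best exponent of Chernoff (1952) for a single experiment (Hayashi, 2009; Nitinawarat et al., 2013). Theorem 1(a) below is a version of that known bound. With many hypotheses, exponents computed with knowledge of the instance are often unattainable at a fixed budget; see Degenne (2023), Wang et al. (2023) and Goldberger (2026).

**Noisy search and stochastic approximation.** Burnashev and Zigangirov (1974) treat a step response function, and Gretta and Price (2024) an unknown monotone one. Our query rule builds on Robbins and Monro (1951). Its analysis borrows the summation by parts used for logarithmic regret in online convex optimization (Hazan et al., 2007).

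### 1.2 Paper organization

Section 2 describes the model and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 discusses their limits. Appendices A–C contain the proofs, and Appendix D gives the comparison with KAM.

### 1.3 Notation

We write $\mathrm{proj}$ for projection onto an interval and $d(p\mid q)$ for the Bernoulli Kullback–Leibler divergence. Margins range over $(0,\bar\epsilon]$ for some finite $\bar\epsilon$. The letters $c,K$ denote positive constants that may change between lines. They may depend on $f,\mathcal X,\Theta,\bar\epsilon$ and the tuning constants $\omega,\chi$ introduced below. They do not depend on $\epsilon,T,\delta$ or a competing algorithm. The symbol $\asymp$ means equality up to such constant factors.

## 2 Problem Setup

A candidate has an unknown ability $\theta_*$. At time $t$ the examiner picks a difficulty $X_t\in\mathcal X=[x_L,x_R]$ and observes $Y_t\in\{0,1\}$. We write $D=x_R-x_L$.

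**Random response model.** Given the past and $X_t$, the response equals $y$ with probability $p_y(\theta_*-X_t)$, where $p_1=f$ is known and $p_0=1-f$. The assumption of KAM is in force throughout.

**Assumption 1.** The function $f:\mathbb R\to[0,1]$ is $C^3$ with $f'>0$, and the Fisher information $h=f'^2/(f(1-f))$ vanishes at $\pm\infty$.

Let $z_*$ be a maximizer of $h$, and let $I_*=h(z_*)$.

**Decision process.** An algorithm $\pi$ consists of a query rule, a stopping time $\tau$ and a final estimate $\hat\theta_\tau$. It may depend on $\epsilon$ and may be randomized.

**Fixed-budget (FB) setting.** Here $\tau=T$. For a compact interval $\Theta$ of abilities, define
$$p^{\rm FB}(\pi;\theta,\epsilon,T)=\mathbb P^\pi_\theta(|\hat\theta_T-\theta|>\epsilon),\qquad p^*(T,\epsilon)=\inf_\pi\sup_{\theta\in\Theta}p^{\rm FB}(\pi;\theta,\epsilon,T).$$
We use the worst case because an algorithm can favor any single ability (Appendix D).

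**Fixed-confidence (FC) setting.** An algorithm is *$\delta$-correct* if, under every $\theta\in\Theta$, it stops almost surely and fails with probability at most $\delta$. The aim is to ask few questions. The shortest fixed length is $T^*(\epsilon,\delta)=\min\{T\ge1:p^*(T,\epsilon)\le\delta\}$.

## 3 Proposed Algorithm

### 3.1 Chernoff Information

Consider the abilities $a\pm\epsilon$ and the question $a-z$. Define
$$H_\epsilon(\lambda,z)=-\log\sum_{y}p_y(z-\epsilon)^{1-\lambda}p_y(z+\epsilon)^\lambda,\qquad C_\epsilon(z)=\max_{\lambda\in[0,1]}H_\epsilon(\lambda,z),\qquad C_\epsilon^*=\max_{z\in\mathbb R}C_\epsilon(z).$$
Let $\lambda(z)$ be the unique maximizer in $\lambda$, and fix a maximizer $z_\epsilon$ of $C_\epsilon$. These exist by Lemma 1. We suppress $\epsilon$ in most of the notation below.

Put $s_y(z)=\log\{p_y(z+\epsilon)/p_y(z-\epsilon)\}$. The first equation below defines a distribution $(r_0(z),r_1(z))$, and the second is the optimality condition for $\lambda(z)$:
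$$\log r_y(z)=\log p_y(z-\epsilon)+\lambda(z)s_y(z)+C_\epsilon(z),\qquad \sum_y r_y(z)s_y(z)=0.\tag{1}$$
Write $\lambda_*=\lambda(z_\epsilon)$, $q_y=r_y(z_\epsilon)$ and $q=q_1$. Define
$$\ell_y(u)=(1-\lambda_*)\log p_y(z_\epsilon+u-\epsilon)+\lambda_*\log p_y(z_\epsilon+u+\epsilon),$$
$$B(u)=\ell_1(u)-\ell_1(0)-\ell_0(u)+\ell_0(0),\qquad \Psi(u)=\sum_yq_y[\ell_y(0)-\ell_y(u)],\qquad W(u)=\int_0^uB(v)\,dv.$$
Then $B'>0$, and
$$\ell_y(u)=\log q_y-C_\epsilon^*+(y-q)B(u)-\Psi(u).\tag{2}$$

**Definition 1 (Admissible range).** The range $(0,\bar\epsilon]$ is *admissible* if there are $\chi\ge0$ and $c>0$ such that, for all $\epsilon\le\bar\epsilon$, $|u|\le D$ and $y\in\{0,1\}$,
$$s_y'(z_\epsilon+u)-3\chi\epsilon u^2\le-c\epsilon,\qquad \widetilde\Psi(u):=\Psi(u)-\chi\epsilon|u|^3\ge cu^2.\tag{3}$$

**Definition 2 (Single peak).** The range is *single-peaked* if $h$, and $C_\epsilon$ for every $\epsilon\le\bar\epsilon$, each have exactly one maximizer, with a negative second derivative there.

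Admissibility places no extra restriction on $f$ at small margins.

**Proposition 1.**

(a) For every $f$ satisfying Assumption 1, the range is admissible when $\bar\epsilon$ is small enough. If $h$ has a unique maximizer and $h''(z_*)<0$, it is also single-peaked when $\bar\epsilon$ is small enough.

(b) If $(\log p_y)''<0$ for $y=0,1$, as in the logistic and probit models, every range is admissible with $\chi=0$.

(c) For the logistic model $f(z)=1/(1+e^{-z})$, every range is single-peaked.

On an admissible range, set
$$b=B'(0),\quad J=\Psi''(0),\quad \mu=\frac Jb,\quad \nu=\frac12\inf_{0<|u|\le D}\frac{\widetilde\Psi(u)}{W(u)},\quad \gamma_\epsilon=\frac12\left(\frac{q(1-q)b^2}{J}-1\right).\tag{4}$$

### 3.2 CIT-Q Algorithm

We call the algorithm CIT-Q, for Chernoff information tracking. It uses a fixed buffer $\omega\in(0,D/4)$.

**Algorithm 1 (CIT-Q).**

1. Draw $U$ uniformly from $[-\omega,\omega]$. Let $\mathcal A=[x_L+\omega,x_R-\omega]+z_\epsilon+U$, and let $A_1$ be its midpoint.
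2. For $t=1,\dots,T$:
   - Call $t$ a *reset time* if $t=1$ or $\max_{t/2\le k\le t}|A_t-A_k|>t^{-2/5}$.
   - Set $m_t=\nu(t-1)+\mu$ at a reset time, and $m_t=m_{t-1}+\mu$ otherwise.
   - Ask $X_t=A_t-z_\epsilon$ and observe $Y_t$.
   - Set $A_{t+1}=\mathrm{proj}_{\mathcal A}\big(A_t+(Y_t-q)/m_t\big)$.
3. Report the minimizer $\hat\theta_T$ over $a\in\mathcal A$ of $|\widetilde S(a)|$, where
$$\widetilde S(a)=\sum_{t=1}^T\big[s_{Y_t}(a-X_t)-\chi\epsilon(a-A_t)^3\big].$$

**Query rule.** The iteration seeks the question answered correctly with probability $q$. Its usual step size is $1/(\mu t)$. An unusually large movement triggers a reset, which enlarges the step.

**Prediction rule.** By (3), $\widetilde S$ is strictly decreasing on $\mathcal A$, so the estimate can be found by bisection. When $\chi=0$, a zero of $\widetilde S$ equates the likelihoods of $a-\epsilon$ and $a+\epsilon$.

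### 3.3 Remark: Comparison to the Classical Robbins–Monro Rule

For the logistic model, Appendix A gives
$$z_\epsilon=0,\quad q=\lambda_*=\tfrac12,\quad C_\epsilon^*=\log\cosh\tfrac\epsilon2,\quad \mu^{-1}=4\cosh^2\tfrac\epsilon2,\quad \gamma_\epsilon=\tfrac12\sinh^2\tfrac\epsilon2.\tag{5}$$
The step size that minimizes asymptotic variance is $4/t$. Ours is larger by the factor $\cosh^2(\epsilon/2)$, because it is tuned to the curvature of the log-likelihood at distance $\epsilon$ from the estimate.

## 4 Theoretical Analysis

### 4.1 Optimality of CIT-Q in the Fixed-Budget Setting

Define
$$\mathcal R(T,\epsilon)=\frac{T^{\gamma_\epsilon}}{1+\epsilon\sqrt T}\,e^{-TC_\epsilon^*}.$$
We begin with a lower bound that requires no consistency assumption.

**Theorem 1 (Limit for all algorithms).** Let $\epsilon\le\bar\epsilon$, $T\ge1$ and $[\theta_0-2\epsilon,\theta_0+2\epsilon]\subseteq\Theta$. For any algorithm $\pi$, let $\bar p$ be the average of $p^{\rm FB}(\pi;\theta,\epsilon,T)$ over this interval.

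(a) We have $\bar p\ge\frac12\exp(-TC_\epsilon^*-K\epsilon\sqrt T)$.

(b) If the range is admissible and single-peaked, then $\bar p\ge c\,\mathcal R(T,\epsilon)$.

*Proof sketch of (b).* We change measure so that each response is equally consistent with two abilities $M_t\pm\epsilon$. The center $M_t$ is a martingale that follows the responses. Moving it gains about $(\gamma_\epsilon+\frac12)/t$ in log-likelihood at step $t$. Questions far from $M_t-z_\epsilon$ disturb this calculation, but Hardy's inequality shows that their loss of Chernoff information outweighs the disturbance. The full proof is in Appendix B.1.

**Theorem 2 (Guarantee for CIT-Q).** Suppose the range is admissible. For all $\epsilon\le\bar\epsilon$, $T\ge1$ and $\theta_*$ with
$$\theta_*-z_\epsilon\in[x_L+\epsilon+2\omega,\;x_R-\epsilon-2\omega],\tag{6}$$
we have $p^{\rm FB}(\text{CIT-Q};\theta_*,\epsilon,T)\le K\,\mathcal R(T,\epsilon)$.

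*Proof sketch.* We bound a weighted geometric mean of the likelihoods at $a\pm\epsilon$ simultaneously for all $a$ and all response sequences. The bound is deterministic, so it also covers paths on which the questions are badly misled. The prediction rule turns it into a bound on the likelihood outside $[\hat\theta_T-\epsilon,\hat\theta_T+\epsilon]$. Summing over response sequences controls the integrated failure probability, and the random shift makes this control pointwise. The full proof is in Appendix B.2.

Say that $\Theta$ is *covered* if its length is at least $4\epsilon$ and each of its points satisfies (6). The two theorems give our main result.

**Corollary 1 (Minimax failure probability).** Suppose the range is admissible, $\epsilon\le\bar\epsilon$, and $\Theta$ is covered. Then
$$\lim_{T\to\infty}-\frac1T\log p^*(T,\epsilon)=C_\epsilon^*.$$
If the range is also single-peaked, then for every $T\ge1$,
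$$c\,\mathcal R(T,\epsilon)\le p^*(T,\epsilon)\le K\,\mathcal R(T,\epsilon).$$

Lemma 1 gives $C_\epsilon^*=I_*\epsilon^2/2+o(\epsilon^2)$, which recovers the rate of KAM. In general, their algorithm does not attain the exact rate.

**Proposition 2 (Gap for FIT-Q).** Suppose $f(z_*)\ne1/2$ and $\theta_*-z_*$ is interior to $\mathcal X$. For all sufficiently small $\epsilon$,
$$\limsup_{T\to\infty}-\frac1T\log p^{\rm FB}(\text{FIT-Q};\theta_*,\epsilon,T)\le C_\epsilon^*-c\epsilon^3.$$

This applies to the algebraic-4 model in KAM's experiments. At small margins, CIT-Q is therefore better there by a factor exponential in $T$.

### 4.2 Optimality of CIT-Q in the Fixed-Confidence Setting

Inverting Corollary 1 gives the optimal fixed length.

**Corollary 2 (Shortest test).** Suppose the range is admissible and single-peaked, $\epsilon\le\bar\epsilon$, and $\Theta$ is covered. For all $\delta\le1/10$,
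$$\Big|\,C_\epsilon^*\,T^*(\epsilon,\delta)-\log\tfrac1\delta-\big(\gamma_\epsilon-\tfrac12\big)\log\log\tfrac1\delta\,\Big|\le K.$$
The same holds for the smallest budget at which CIT-Q is $\delta$-correct.

For the logistic model, sequential stopping saves at most $O(\log\log(1/\delta))$ questions at a fixed margin.

**Proposition 3 (Limit for sequential tests).** In the logistic model, let $[\theta_*-3\epsilon,\theta_*+3\epsilon]\subseteq\Theta$ and $\delta\le1/10$. Every $\delta$-correct algorithm satisfies
$$\log\cosh(\epsilon/2)\cdot\mathbb E_{\theta_*}[\tau]\ge\log\tfrac1\delta-\log\log\tfrac1\delta-K_\epsilon,$$
where $K_\epsilon$ depends only on $\epsilon$.

Thus, for covered $\Theta$ and such $\theta_*$, the optimal limit of $\mathbb E_{\theta_*}[\tau]/\log(1/\delta)$ is exactly $1/\log\cosh(\epsilon/2)$.

## 5 Conclusion

We determined the exact minimax exponent of adaptive ability estimation and, for single-peaked models, the failure probability up to constants. Several limitations remain.

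First, some restriction on the margin is necessary for general $f$. Take $f(z)=p+(1-2p)/(1+e^{-z})$ with $0<p<1/2$. Each response is then the output of a binary symmetric channel with crossover probability $p$, and three abilities more than $2\epsilon$ apart define a three-message feedback code. The error exponent of such a code is at most $-\log\{p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\}$ (Berlekamp, 1964). For large $\epsilon$ this is below $C_\epsilon^*$, since $H_\epsilon(\frac12,0)\to-\log\{2\sqrt{p(1-p)}\}$.

Second, for models with several peaks, such as algebraic-4, we obtain the exponent but no matching polynomial factor. The sharp second-order term for sequential tests also remains open.

Finally, CIT-Q uses the value of $\epsilon$, and its guarantee is confined to abilities satisfying (6). We have not optimized the constants.

## Appendix A: Preliminary Analysis

**Lemma 1 (Uniform regularity).**

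(a) The functions $\epsilon^{-2}H_\epsilon$, $\epsilon^{-2}C_\epsilon$, $\lambda(\cdot)$, $r_y$ and $\epsilon^{-1}s_y$, and their first two $z$-derivatives, are jointly continuous in all their arguments and extend continuously to $\epsilon=0$. There the functions equal $2\lambda(1-\lambda)h$, $h/2$, $1/2$, $p_y$ and $2(\log p_y)'$, respectively.

(b) Each $\epsilon^{-2}C_\epsilon$ attains its maximum. The pairs $(\epsilon,z)$ with $0\le\epsilon\le\bar\epsilon$ and $z$ a maximizer form a compact set. Consequently $C_\epsilon^*\asymp\epsilon^2$ and $\lambda_*,1-\lambda_*,q,1-q,b\asymp1$. On bounded sets, $W(u)\asymp u^2$ and the first three derivatives of $\ell_y$ are uniformly bounded.

(c) We have $\Psi'(0)=0$. On an admissible range, $J,\mu,\nu\asymp1$, $\nu\le\mu/2$ and $0\le\gamma_\epsilon\le K\epsilon^2$. In particular, $\epsilon^{2\gamma_\epsilon}\asymp1$.

*Proof.* (a) The smooth function $-\log\{p^{1-\lambda}\tilde p^\lambda+(1-p)^{1-\lambda}(1-\tilde p)^\lambda\}$ and its $\tilde p$-derivative vanish at $\tilde p=p$. It therefore equals $(\tilde p-p)^2\mathcal G(\lambda,p,\tilde p)$ for a smooth $\mathcal G$, with
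$$\mathcal G(\lambda,p,p)=\frac{\lambda(1-\lambda)}{2p(1-p)}.$$
The function $\mathcal G$ vanishes at $\lambda=0,1$. Also $\partial_\lambda^2\mathcal G<0$: off the diagonal it is a negative multiple of a nonzero variance. By the implicit function theorem, the maximizer and maximum over $\lambda$ are smooth in $(p,\tilde p)\in(0,1)^2$. Now substitute $p=f(z-\epsilon)$ and $\tilde p=f(z+\epsilon)$, and use (1) together with
$$\frac{\tilde p-p}\epsilon=\int_{-1}^1f'(z+\epsilon v)\,dv,\qquad \frac{s_y(z)}\epsilon=\int_{-1}^1(\log p_y)'(z+\epsilon v)\,dv.$$

(b) Since $(\arcsin\sqrt f)'=\sqrt h/2$,
$$H_\epsilon(\tfrac12,z)=-\log\cos\Big(\frac12\int_{z-\epsilon}^{z+\epsilon}\sqrt h\Big).\tag{7}$$
Concavity in $\lambda$ gives $C_\epsilon(z)\le2H_\epsilon(\frac12,z)$. Hence $\epsilon^{-2}C_\epsilon(z)\to0$ as $|z|\to\infty$, uniformly in $\epsilon\le\bar\epsilon$, whereas $\epsilon^{-2}C_\epsilon(0)\ge c$. The claims follow from (a) and compactness.

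(c) By (2),
$$H_\epsilon(\lambda_*,z_\epsilon+u)=C_\epsilon^*+\Psi(u)-\log\sum_yq_ye^{(y-q)B(u)}.$$
This is maximal at $u=0$. Its first derivative there is $\Psi'(0)$, which must vanish. Its second derivative is $J-q(1-q)b^2$, which lies in $[-K\epsilon^2,0]$ by (a). Condition (3) gives $J,\nu\ge c$, and letting $u\to0$ in (4) gives $\nu\le\mu/2$. ∎

**Lemma 2 (One step).** For bounded $u,\zeta$ and $m\ge c$,
$$\Big|\zeta B(u)-m\big[W(u)-W(u-\zeta/m)\big]-\frac{b\zeta^2}{2m}\Big|\le K\Big(\frac{|u|}m+\frac1{m^2}\Big).$$

*Proof.* By Taylor's theorem, the expression inside the absolute value equals $\zeta^2(B'(\bar u)-B'(0))/(2m)$ for some $\bar u$ between $u$ and $u-\zeta/m$. ∎

**Proof of Proposition 1.** Part (b) follows from Lemma 1(b), because $(\log p_y)''\le-c$ on bounded sets gives $s_y'\le-2c\epsilon$ and $\Psi''\ge c$.

For (a), at any maximizer of $h$ the equation $h'=0$ reads
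$$f''=\frac{f'^2(1-2f)}{2f(1-f)},\qquad\text{which gives}\qquad(\log p_y)''=-\frac h{2p_y}<0.\tag{8}$$
By Lemma 1(b), there is thus a $\sigma\in(0,D)$ such that $s_y'(z_\epsilon+u)\le-c\epsilon$ and $\Psi(u)\ge cu^2$ for $|u|\le\sigma$ and all small $\epsilon$.

On $\sigma\le|u|\le D$ we have $|s_y'(z_\epsilon+u)|\le K\epsilon$. The first inequality in (3) therefore holds for a large $\chi$ independent of $\epsilon$. On the same set, the value of $\Psi$ at $\epsilon=0$ is $d(f(z)\mid f(z+u))>0$, where $z$ maximizes $h$. Compactness gives $\Psi(u)\ge cu^2$ for all $|u|\le D$ and small $\epsilon$. Reducing $\bar\epsilon$ until $\chi\bar\epsilon D\le c/2$ proves (3).

If $z_*$ is unique and $h''(z_*)<0$, then for small $\epsilon$ we have $C_\epsilon''<0$ on a fixed interval around $z_*$ that contains all its maximizers. This proves the single-peak claim.

For (c), let $\psi(z)=\log(1+e^z)$, so that $\log p_y(z)=yz-\psi(z)$ and $\psi''=h$. With $\bar z=z+(2\lambda-1)\epsilon$,
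$$p_y(z-\epsilon)^{1-\lambda}p_y(z+\epsilon)^\lambda=e^{-H_\epsilon(\lambda,z)}p_y(\bar z),\qquad H_\epsilon(\lambda,z)=(1-\lambda)\psi(z-\epsilon)+\lambda\psi(z+\epsilon)-\psi(\bar z).\tag{9}$$
Thus $H_\epsilon$ is the integral of $h$ against the tent function on $[z-\epsilon,z+\epsilon]$ with apex at $\bar z$ and height $2\epsilon\lambda(1-\lambda)$. The tent exceeds a fraction $v$ of its height on an interval of length $2\epsilon(1-v)$. Since $h$ is even and strictly decreasing on $[0,\infty)$, the integral over each such interval is largest exactly when it is centered. Hence $(\lambda,z)=(\frac12,0)$ is the unique maximizer.

At that point, with $x=\epsilon/2$,
$$H_{zz}=-\tfrac14\tanh^2x,\qquad H_{\lambda\lambda}=-4x^2,\qquad H_{\lambda z}=\tanh x-x.$$
So $C_\epsilon''(0)=H_{zz}-H_{\lambda z}^2/H_{\lambda\lambda}$ is negative exactly when $x\tanh x>x-\tanh x$. This is equivalent to $e^{2x}>1+2x$, which holds. Also $h''(0)=-1/8$. Finally, $B(u)=u$ and $J=h(\epsilon)=1/(4\cosh^2x)$, which gives (5). ∎

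## Appendix B: Proofs for the Fixed-Budget Setting

For a deterministic algorithm, the questions and the estimate are functions of $Y=(Y_1,\dots,Y_T)$. Let $L(\theta)=\prod_tp_{Y_t}(\theta-X_t)$ be the probability of $Y$ under $\theta$, and put
$$\Lambda(a)=\sum_t\ell_{Y_t}(a-X_t-z_\epsilon),\qquad S(a)=\sum_ts_{Y_t}(a-X_t).$$
Then
$$\log L(a+\epsilon)=\Lambda(a)+(1-\lambda_*)S(a),\qquad\log L(a-\epsilon)=\Lambda(a)-\lambda_*S(a).\tag{10}$$

### B.1 Proof of Theorem 1

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $\mathcal I=[\theta_0-\epsilon,\theta_0+\epsilon]$. The estimate fails at $a+\epsilon$ if $a>\hat\theta_T$, and at $a-\epsilon$ if $a<\hat\theta_T$. These two sets of abilities are disjoint, so
$$4\epsilon\,\bar p\ge\sum_{Y\in\{0,1\}^T}\int_{\mathcal I}\min\{L(a-\epsilon),L(a+\epsilon)\}\,da.\tag{11}$$

**Step 1. Proving part (a).** Fix $a\in\mathcal I$, and let $\mathbb Q$ draw $Y_t$ from $r(a-X_t)$. By (1), each of $\log\{L(a\pm\epsilon)/\mathbb Q(Y)\}$ equals $-\sum_tC_\epsilon(a-X_t)$ plus a centered martingale with increments bounded by $K\epsilon$. Their minimum therefore has mean at least $-TC_\epsilon^*-K\epsilon\sqrt T$. Jensen's inequality and (11) give (a).

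For (b), let $n=\lceil K_0\epsilon^{-2}\rceil$, where $K_0\ge1$ will be chosen large. If $T<n$, then $\epsilon\sqrt T$ and $T^{\gamma_\epsilon}$ are bounded, so (a) suffices. Assume $T\ge n$. The constants in Steps 2–5 do not depend on $K_0$.

**Step 2. Changing measure.** Set $M_1=\theta_0$ and $m_t=\mu(n+t)$, and define
$$z_t=\mathrm{proj}_{\mathcal I}(M_t)-X_t,\qquad w_t=z_t-z_\epsilon.$$
Now let $\mathbb Q$ draw $Y_t$ from $r(z_t)$, and put
$$\zeta_t=\frac{B'(w_t)}b\big(Y_t-r_1(z_t)\big),\qquad M_{t+1}=M_t+\frac{\zeta_t}{m_t}.$$
The variables $w_t$ and $\zeta_t$ are uniformly bounded, and $(M_t)$ is a $\mathbb Q$-martingale. Write $M=M_{T+1}$, $e_t=M-M_t$ and $V=\sum_tw_t^2$.

We need three estimates. First, by the single-peak condition and Lemma 1, the ratio $(C_\epsilon^*-C_\epsilon(z_\epsilon+w))/(\epsilon w)^2$ extends to a continuous positive function on $[0,\bar\epsilon]\times\mathbb R$. Hence
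$$C_\epsilon(z_t)\le C_\epsilon^*-c_1\epsilon^2w_t^2.\tag{12}$$

Second, let $\beta_t=\sum_yr_y(z_t)\ell_y'(w_t)$. This is predictable, and $\ell_{Y_t}'(w_t)=\beta_t+b\zeta_t$. Since $C_\epsilon'(z)=\partial_zH_\epsilon(\lambda,z)|_{\lambda=\lambda(z)}$,
$$\beta_t=-C_\epsilon'(z_t)+(\lambda_*-\lambda(z_t))\sum_yr_y(z_t)s_y'(z_t),\qquad\text{so}\qquad|\beta_t|\le K\epsilon|w_t|.\tag{13}$$

Third, the conditional second moment $v_t$ of $\zeta_t$ is a Lipschitz function of $w_t$ equal to $q(1-q)$ at zero. So
$$v_t\ge q(1-q)-K|w_t|.\tag{14}$$

**Step 3. Defining a good event.** Let $E_1=\{\max_{t\le T+1}|M_t-\theta_0|\le\epsilon/2\}$. Doob's inequality gives $\mathbb Q(E_1^c)\le K/(n\epsilon^2)\le1/10$ for large $K_0$.

Azuma's inequality gives $\mathbb E_{\mathbb Q}|e_t|^j\le K(n+t)^{-j/2}$ for $j=1,3,4$. Together with second-moment bounds for the two martingales below, this shows that
$$Z=\frac{|\sum_ts_{Y_t}(z_t)|}{\epsilon\sqrt T}+\Big|\sum_t\frac{\zeta_t^2-v_t}{m_t}\Big|+\frac{\sum_t|e_t|}{\sqrt T}+\sum_t|e_t|^3+n\sum_te_t^4$$
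has bounded mean. So $E_2=\{Z\le K_1\}$ has probability at least $9/10$ for some constant $K_1$.

Next define
$$G=\sum_t(\lambda_*-\lambda(z_t))s_{Y_t}(z_t)+\sum_t\beta_te_t=\sum_k\Big[(\lambda_*-\lambda(z_k))s_{Y_k}(z_k)+\frac{\zeta_k}{m_k}\sum_{t\le k}\beta_t\Big].$$
The bracketed terms are martingale differences. By (13), they are bounded by the predictable quantities $g_k=K\epsilon(|w_k|+k^{-1}\sum_{t\le k}|w_t|)$. Hardy's inequality, $\sum_k(k^{-1}\sum_{t\le k}|w_t|)^2\le4V$, gives $\sum_kg_k^2\le K\epsilon^2V$.

Hoeffding's lemma gives $\mathbb E_{\mathbb Q}\exp(-\alpha G-\frac{\alpha^2}2\sum_kg_k^2)\le1$. Taking $\alpha$ to be a small positive constant and applying Markov's inequality, we find that
$$E_3=\{G\ge-\tfrac{c_1}2\epsilon^2V-K\}$$
has probability at least $9/10$. We now work on $E=E_1\cap E_2\cap E_3$, where $z_t=M_t-X_t$.

**Step 4. Finding an interval on which the likelihoods nearly balance.** Since $|s_y'|\le K\epsilon$, the bound on $Z$ gives $|S(M)|\le K_2\epsilon\sqrt T$. By (3) at $u=0$ and $|s_y''|\le K\epsilon$, we also have $s_y'(z_\epsilon+u)\le\epsilon(-c_2+Ku^2)$ for bounded $u$.

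Set $\kappa=1+2K_2/c_2$ and consider the window $|a-M|\le\kappa/\sqrt T$. It lies in $\mathcal I$ if $K_0\ge4\kappa^2$. For $a$ in the window, put $u_t=a-M_t=e_t+(a-M)$. The bound on $Z$, the inequality $T\ge n$ and Cauchy–Schwarz give
$$\sum_t|u_t|^3\le K,\qquad\sum_tu_t^4\le K/n,\qquad\sum_tu_t^2\le KT/n.\tag{15}$$
Since $a-X_t=z_\epsilon+w_t+u_t$, it follows that
$$S'(a)\le\epsilon(-c_2T+K_3V+K_3T/n).$$
Choose $K_0$ large enough that also $K_3/n\le c_2/4$.

If $K_3V\le c_2T/4$, then $S'\le-c_2\epsilon T/2$ on the window, so $S$ has a zero $a_0$ within $(\kappa-1)/\sqrt T$ of $M$. Otherwise take $a_0=M$, for which $|S(a_0)|\le K\epsilon\sqrt V$. In both cases the interval $|a-a_0|\le1/(\epsilon T)$ lies in the window, because $\epsilon^2T\ge1$. On this interval, $|S'|\le K\epsilon T$ gives
$$|S(a)|\le K(1+\epsilon\sqrt V).\tag{16}$$

**Step 5. Bounding $\Lambda$ on the window.** Define
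$$\phi_t(u)=\ell_{Y_t}(w_t+u)-\ell_{Y_t}(w_t)-\zeta_tB(u)+\Psi(u).$$
Then $\phi_t(0)=0$ and $\phi_t'(0)=\beta_t$. By (2),
$$\phi_t''(u)=\ell_{Y_t}''(w_t+u)-\ell_{Y_t}''(u)+(Y_t-q-\zeta_t)B''(u).$$
Since $|Y_t-q-\zeta_t|\le K|w_t|$, we have $|\phi_t''|\le K|w_t|$ on bounded sets. Hence $\phi_t(u_t)\ge\beta_tu_t-K|w_t|u_t^2$. Moreover, (1) gives
$$\ell_{Y_t}(w_t)-\log r_{Y_t}(z_t)=-C_\epsilon(z_t)+(\lambda_*-\lambda(z_t))s_{Y_t}(z_t).$$
Summing over $t$ and using (12),
$$\Lambda(a)-\log\mathbb Q(Y)\ge-TC_\epsilon^*+c_1\epsilon^2V+G+(a-M)\sum_t\beta_t-K\sum_t|w_t|u_t^2+\Sigma,\tag{17}$$
where $\Sigma=\sum_t[\zeta_tB(u_t)-\Psi(u_t)]$. By Cauchy–Schwarz, (13), (15) and $n\ge\epsilon^{-2}$, the two terms preceding $\Sigma$ are at most $K\epsilon\sqrt V$ in absolute value.

Since $u_{t+1}=u_t-\zeta_t/m_t$, Lemma 2 and summation by parts give
$$\Sigma\ge\sum_t\frac{b\zeta_t^2}{2m_t}+\mu nW(u_1)-m_TW(a-M)+\sum_t(\mu W-\Psi)(u_t)-K\sum_t\Big(\frac{|u_t|}t+\frac1{t^2}\Big).$$
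Here $W\ge0$ and $m_TW(a-M)\le K$. The choice $\mu=J/b$ gives $|(\mu W-\Psi)(u)|\le K|u|^3$, and $|u|/t\le|u|^3+t^{-3/2}$. By (15), the terms after the first sum therefore total at least $-K$.

For the first sum, use (14), the bound on $Z$, the identity $bq(1-q)/(2\mu)=\gamma_\epsilon+\frac12$, and $\sum_t|w_t|/(n+t)\le\sqrt{V/n}\le\epsilon\sqrt V$. This gives
$$\Sigma\ge(\gamma_\epsilon+\tfrac12)\log(T/n)-K(1+\epsilon\sqrt V).\tag{18}$$

**Step 6. Combining the bounds.** The quantity $\frac{c_1}2\epsilon^2V-K\epsilon\sqrt V$ is bounded below by a constant. So on $E$, equations (10) and (16)–(18) give
$$\min\{L(a-\epsilon),L(a+\epsilon)\}\ge e^{\Lambda(a)-|S(a)|}\ge c\,\mathbb Q(Y)\,(T/n)^{\gamma_\epsilon+1/2}e^{-TC_\epsilon^*}$$
for all $a$ in a subinterval of $\mathcal I$ of length $2/(\epsilon T)$. We have $\mathbb Q(E)\ge7/10$. With $K_0$ now fixed, Lemma 1(c) gives $n^{\gamma_\epsilon+1/2}\asymp1/\epsilon$. Substituting in (11),
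$$\bar p\ge c\,\frac{T^{\gamma_\epsilon}}{\epsilon\sqrt T}\,e^{-TC_\epsilon^*}\ge c\,\mathcal R(T,\epsilon).\qquad∎$$

### B.2 Proof of Theorem 2

We first fix $U=0$, so that CIT-Q is deterministic. Now $m_t$ is as in Algorithm 1, and $\nu t\le m_t\le\mu t$. Put
$$\xi_t=Y_t-q,\qquad\eta_t=t^{-2/5},\qquad\rho=\sum_{t=1}^T\frac{b\xi_t^2}{2m_t}.$$
Let $\mathbb Q$ be the law of independent Bernoulli$(q)$ responses.

**Lemma 3 (Pathwise bound).** For every response sequence and every $a\in\mathcal A$, with $u_t=a-A_t$,
$$\sum_{t=1}^T\big[\xi_tB(u_t)-\widetilde\Psi(u_t)\big]\le\rho-\nu TW(u_{T+1})+K.$$

*Proof.* Split $\{1,\dots,T\}$ into blocks, each beginning at a reset time and containing no other. Consider a block $\{i,\dots,j\}$, and write $u=u_{j+1}$.

For $k$ in the block, connect $k$ to $j$ through the times $\min\{2^lk,j\}$, $l=0,1,\dots$. None after the first is a reset time, so $|A_j-A_k|\le\sum_{l\ge0}(2^lk)^{-2/5}\le5\eta_k$. Since $|A_{j+1}-A_j|\le1/(\nu j)$,
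$$|u_k-u|\le K\eta_k.\tag{19}$$

Projection onto $\mathcal A$ moves a point toward $a$ without passing it. Also, $W$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. Thus $W(u_{k+1})\le W(u_k-\xi_k/m_k)$, and Lemma 2 gives
$$\xi_kB(u_k)-\frac{b\xi_k^2}{2m_k}\le m_k[W(u_k)-W(u_{k+1})]+K\Big(\frac{|u_k|}k+\frac1{k^2}\Big).$$
Within the block, $m_k=\nu(i-1)+\mu(k-i+1)$. Let $F=\mu W-\widetilde\Psi$. Summation by parts yields
$$\sum_{k=i}^j\Big[\xi_kB(u_k)-\widetilde\Psi(u_k)-\frac{b\xi_k^2}{2m_k}\Big]\le\nu(i-1)[W(u_i)-W(u)]+\sum_{k=i}^j\big[R_k-\widetilde\Psi(u)\big],\tag{20}$$
where $R_k=F(u_k)-F(u)+K(|u_k|/k+k^{-2})$.

Because $\mu=J/b$, we have $|F'(x)|\le Kx^2$ for $|x|\le D$. Together with (19) and $1/k\le\eta_k^2$, this gives $R_k\le K(\eta_ku^2+\eta_k^3)$. Young's inequality bounds this by $\alpha|u|^3+K_\alpha\eta_k^3$ for any $\alpha>0$. Since $|u|\le D$, condition (3) lets us choose a constant $\alpha$ for which
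$$R_k\le\tfrac12\widetilde\Psi(u)+K\eta_k^3.$$
As $\frac12\widetilde\Psi\ge\nu W$, the right side of (20) is at most
$$\nu(i-1)W(u_i)-\nu jW(u_{j+1})+K\sum_{k=i}^jk^{-6/5}.$$
The first two terms telescope over the blocks, and the series converges. ∎

**Lemma 4 (Exponential moment).** We have $\mathbb E_{\mathbb Q}\,e^\rho\le KT^{\gamma_\epsilon+1/2}$.

*Proof.* Suppose $A_t-A_k>\eta_t$ for some $k\in[t/2,t]$. Let $k'$ be the last index in $[k,t]$ with $A_{k'}\le A_k$. None of $A_{k'+1},\dots,A_t$ is the left endpoint of $\mathcal A$, so projection did not increase any of them. Therefore $\sum_{l=k'}^{t-1}\xi_l/m_l>\eta_t$. Downward movements are handled in the same way.

For each fixed $k'\ge t/2$, this sum is a $\mathbb Q$-martingale with increments bounded by $2/(\nu t)$. Azuma's inequality and a union bound over $k'$ give, for $t\ge2$,
$$\mathbb Q(t\text{ is a reset time})\le2t\exp(-ct^{1/5}).$$
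Hence every moment of the last reset time $N\le T$ is bounded uniformly in $T$ and $\epsilon$.

Use $m_t\ge\nu t$ for $t\le2N$, and $m_t\ge\mu(t-N)$ afterwards, to get
$$\sum_{t\le T}\Big(\frac1{m_t}-\frac1{\mu t}\Big)\le\sum_{t\le2N}\frac1{\nu t}+\sum_{t>2N}\frac{2N}{\mu t^2}\le K\log(2N).$$
The summands on the left are nonnegative, so $e^\rho\le(2N)^K\exp\{\sum_tb\xi_t^2/(2\mu t)\}$. By independence and Hoeffding's lemma,
$$\mathbb E_{\mathbb Q}\exp\Big\{\sum_t\frac{b\xi_t^2}{\mu t}\Big\}\le\exp\sum_t\Big(\frac{2\gamma_\epsilon+1}t+\frac K{t^2}\Big)\le KT^{2\gamma_\epsilon+1}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.**

**Step 1. Bounding the likelihood of a failure.** By (3), $\widetilde S'\le-c\epsilon T$ on $\mathcal A$. So for $a\in\mathcal A$, the value $\widetilde S(a)$ has the sign of $\hat\theta_T-a$, and $|\widetilde S(a)|\ge c\epsilon T|a-\hat\theta_T|$. This remains true when $\hat\theta_T$ is an endpoint. Also $|S(a)-\widetilde S(a)|\le\chi\epsilon\sum_t|u_t|^3$.

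Let $\Theta_0=\{\theta:\theta\pm\epsilon\in\mathcal A\}$. Take $\theta\in\Theta_0$ with $|\theta-\hat\theta_T|>\epsilon$, and let $a$ be the point obtained by moving $\theta$ a distance $\epsilon$ toward $\hat\theta_T$. By (10), (2) and Lemma 3,
$$\begin{aligned}\log\frac{L(\theta)}{\mathbb Q(Y)}&\le-TC_\epsilon^*+\sum_t\big[\xi_tB(u_t)-\widetilde\Psi(u_t)\big]-c\epsilon T|a-\hat\theta_T|\\&\le-TC_\epsilon^*+\rho+K-cT(a-A_{T+1})^2-c\epsilon T|a-\hat\theta_T|.\end{aligned}$$

**Step 2. Integrating over abilities.** The integral over $a\in\mathbb R$ of the exponential of the last two terms is at most
$$K\min\Big\{\frac1{\sqrt T},\frac1{\epsilon T}\Big\}\le\frac{2K}{\sqrt T(1+\epsilon\sqrt T)}.$$
Let $p^0(\theta)$ be the failure probability when $U=0$. Summing over $Y$ and applying Lemma 4 gives
$$\int_{\Theta_0}p^0(\theta)\,d\theta\le K\,\mathcal R(T,\epsilon).$$

**Step 3. Averaging over the shift.** We use the classical averaging argument for location problems. For a given response sequence, setting $U=u$ translates every question and the estimate by $u$. The conditional failure probability at $\theta_*$ is therefore $p^0(\theta_*-u)$. By (6), $\theta_*-u\in\Theta_0$ whenever $|u|\le\omega$. Hence
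$$p^{\rm FB}(\text{CIT-Q};\theta_*,\epsilon,T)=\frac1{2\omega}\int_{-\omega}^\omega p^0(\theta_*-u)\,du\le K\,\mathcal R(T,\epsilon).\qquad∎$$

## Appendix C: Proofs for the Fixed-Confidence Setting

**Proof of Corollary 2.** Put $x=TC_\epsilon^*\asymp\epsilon^2T$. Lemma 1(c) gives $T^{\gamma_\epsilon}\asymp(1+x)^{\gamma_\epsilon}$ for $T\ge1$. By Theorems 1 and 2,
$$\big|\log p^*(T,\epsilon)+x-(\gamma_\epsilon-\tfrac12)\log(1+x)\big|\le K,$$
and the same holds for the worst-case failure probability of CIT-Q. The coefficient $\gamma_\epsilon$ is bounded, and $x$ increases in bounded steps. So at the first $T$ with failure probability at most $\delta$, the quantity $x-(\gamma_\epsilon-\frac12)\log(1+x)$ is within $K$ of $\log(1/\delta)$. It follows that $1+x\asymp\log(1/\delta)$. Substituting this in the logarithm proves the claim. ∎

**Proof of Proposition 3.** Let $L$ be the likelihood at time $\tau$. On the success event $E=\{|\hat\theta_\tau-\theta_*|\le\epsilon\}$, write $\theta_*=\hat\theta_\tau+(2\lambda-1)\epsilon$ with $\lambda\in[0,1]$. By (9),
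$$\max_\pm L(\hat\theta_\tau\pm\epsilon)\ge L(\hat\theta_\tau-\epsilon)^{1-\lambda}L(\hat\theta_\tau+\epsilon)^\lambda\ge e^{-\tau C_\epsilon^*}L(\theta_*).$$
We have $|(\log L)'|\le\tau$ and $\int_0^\epsilon e^{-\tau u}du\ge\epsilon/(1+\epsilon\tau)$. So on $E$,
$$\int_{\epsilon<|\theta-\hat\theta_\tau|\le2\epsilon}\frac{L(\theta)}{L(\theta_*)}\,d\theta\ge\epsilon\,g(\tau),\qquad g(t)=\frac{e^{-tC_\epsilon^*}}{1+\epsilon t}.$$
The estimate fails at every ability in this integral, and all of them lie within $3\epsilon$ of $\theta_*$. Taking expectations and changing measure gives $6\delta\ge\mathbb E_{\theta_*}[g(\tau);E]$.

The function $g$ is convex and decreasing, and $\mathbb P_{\theta_*}(E)\ge1-\delta$. Jensen's inequality therefore gives
$$6\delta\ge(1-\delta)\,g\big(\mathbb E_{\theta_*}[\tau]/(1-\delta)\big).$$
Taking logarithms and using (5) proves the claim. ∎

## Appendix D: Comparison with Kim, Ahn and Min (2025)

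**Difference in the optimality criterion.** Theorem 1 of KAM bounds the exponent at each ability by $I_*\epsilon^2/2+o(\epsilon^2)$. It is stated for algorithms whose failure probability vanishes, but its proof uses consistency of the estimate itself. That stronger condition is needed when the algorithm may depend on $\epsilon$.

To see this, fix $\theta_0\in\mathcal X+z_*$. Run FIT-Q, and report the point nearest to $\theta_0$ within distance $0.9\epsilon$ of its estimate. The failure probability still vanishes at every ability. At $\theta_0$, failure now requires FIT-Q to err by more than $1.9\epsilon$. By their Theorem 2, the exponent there is at least $(1.9)^2I_*\epsilon^2/2+o(\epsilon^2)$. Our Theorem 1 averages over an interval and so applies to all algorithms.

**Proof of Proposition 2.** FIT-Q asks $X_t=\mathrm{proj}_{\mathcal X}(\hat\theta_{t-1}-z_*)$, where $\hat\theta_t$ is the method-of-moments estimate. This estimate converges almost surely to the true ability under any query rule (KAM, Proposition 2).

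Take $\theta$ with $|\theta-\theta_*|>\epsilon$ and $\theta-z_*\in\mathcal X$. Under $\mathbb P_\theta$, the event $\{|\hat\theta_T-\theta_*|>\epsilon\}$ has probability tending to one, and $X_t\to\theta-z_*$. The martingale strong law then gives
$$\frac1T\log\frac{L(\theta)}{L(\theta_*)}\to d\big(f(z_*)\mid f(z_*+\theta_*-\theta)\big).$$
Changing measure on that event shows that the exponent at $\theta_*$ is at most this limit. Letting $\theta\to\theta_*\pm\epsilon$ bounds it by $\min_\pm d(f(z_*)\mid f(z_*\pm\epsilon))$.

With $p=f(z_*)$, Taylor expansion and (8) give
$$d\big(p\mid f(z_*+u)\big)=\frac{I_*}2u^2-\frac{(1-2p)f'(z_*)^3}{12p^2(1-p)^2}\,u^3+o(|u|^3).$$
If $p\ne1/2$, the minimum over $u=\pm\epsilon$ is at most $I_*\epsilon^2/2-c\epsilon^3$ for small $\epsilon$. On the other hand, (7) and $-\log\cos x\ge x^2/2$ give
$$C_\epsilon^*\ge\frac18\Big(\int_{z_*-\epsilon}^{z_*+\epsilon}\sqrt h\Big)^2\ge\frac{I_*}2\epsilon^2-K\epsilon^4.\qquad∎$$
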